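# Unsupervised Graph Encoder Embedding from Random Labels: Exact Recovery at Polynomial Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unsupervised graph encoder embedding starts from random labels and alternates a one-hot embedding with k-means. This paper analyses the unmodified algorithm, with k-means run as k-means++ seeding followed by a bounded number of Lloyd updates. The graph is a stochastic block model with a fixed number of communities, a block matrix of fixed shape with distinct rows and entries of comparable size, and signal-to-noise ratio $\lambda\ge n^{\varepsilon}$ for an arbitrary $\varepsilon>0$. If the expected degrees of the communities are all equal or all distinct, every label is recovered with probability tending to one, in about $\log n/\log\lambda$ linear-time iterations. This covers all such models with two communities. Under equal degrees, the labels at iteration $t$ are uninformative while $\lambda^t\ll\sqrt n$ and nearly perfect once $\lambda^t\gg\sqrt n$. For every other degree pattern, a single run succeeds with probability bounded away from zero, and restarts raise this probability towards one.

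## 1 Introduction

Consider a graph with $n$ vertices, $s$ edges and adjacency matrix $\mathbf A$. Given a labeling with $K$ classes, the graph encoder embedding (GEE) of Shen, Wang and Priebe [1] represents each vertex by its edge density towards each class. They proved asymptotic normality and convergence when the labels are the true ones. For graphs without labels, they proposed to guess the labels at random, embed, cluster by k-means, and repeat. This procedure performed well in their experiments but came with no guarantee, and clustering theory is listed as future work in [2].

Related iterations are well understood once they start near the truth. This is the setting of the results for Lloyd-type algorithms [3], [4] and the projected power method [5]. Less is known from a random start. Mean-field variational inference has been studied for two communities [6]. For hard labels, Louvain-type moves recover two balanced communities when, in the notation of Section 3, $\lambda\ge n^{1/3+\varepsilon}$ [7]. Exact recovery itself needs only $\lambda$ of order $\sqrt{\log n}$ [8].

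Two obstacles arise for GEE. First, a random labeling has correlation $n^{-1/2}$ with the truth, while reusing the same graph creates feedback of order one. Second, the early embeddings may contain no clusters, and the small correlation has to survive whichever partition k-means returns.

This paper overcomes both obstacles for every $\lambda\ge n^\varepsilon$. The results allow any fixed number of communities, unequal sizes, sparse or dense graphs, and assortative or disassortative blocks. The algorithm knows only $K$, and it uses no spectral initialization, sample splitting or added noise. All proofs are in the Appendix.

The closest earlier technique comes from majority dynamics on Erdős–Rényi graphs, due to Sah and Sawhney [9] and Goel and Sah [10]. From that work we borrow the plan of revealing degrees into classes of vertices with a common history, passing to independent rows by degree enumeration, and following a linear response. The additions here are a comparison between communities that the algorithm cannot yet tell apart, and a proof that Lloyd's iteration almost surely preserves their difference.

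## 2 Method

### Unsupervised Graph Encoder Embedding

For a labeling with class sizes $n_1,\dots,n_K$, let $\mathbf W(i,k)=1/n_k$ if vertex $i$ has label $k$, and $0$ otherwise. The encoder embedding is $\mathbf Z=\mathbf A\mathbf W$. Algorithm 1 is the unsupervised procedure of [1].

**Algorithm 1.** Input: the graph, $K$, and an iteration limit $t_{\max}$.

1. Draw the entries of $\mathbf Y^0$ independently and uniformly from $\{1,\dots,K\}$.
2. For $t=0,\dots,t_{\max}-1$:
   - compute the embedding $\mathbf Z^t$ from the labels $\mathbf Y^t$;
   - set $\mathbf Y^{t+1}=\operatorname{kmeans}(\mathbf Z^t,K)$;
   - stop if $\mathbf Y^{t+1}$ and $\mathbf Y^t$ define the same partition.
3. Return the last labeling.

The k-means call is the standard one [11]. The first seed is a uniformly random row. Each further seed is a row drawn with probability proportional to its squared distance from the nearest earlier seed. At most $L$ Lloyd updates follow, and each vertex then takes the label of its nearest center. Here $L\ge0$ is any fixed integer. Ties are broken by index, and the treatment of empty clusters is immaterial.

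### Computational Cost

One iteration takes $O(s+(L+1)nK^2)$ operations. The theorems below need a bounded number of iterations, so a run takes $O(n+s)$ time.

## 3 Theorems

### Stochastic Block Model

Fix $K\ge2$, a positive probability vector $\pi$, and a symmetric $K\times K$ matrix $H$ with distinct rows and entries in $(-1,1)$. The true labels $\mathbf Y$ are deterministic, and community $a$ has $n\pi_a+O(\sqrt n)$ vertices. Edges are independent, with block probabilities
$$\mathbf B(a,b)=\rho\,(1+\delta H_{ab}),\qquad 0<\rho\le\tfrac12,\quad 0<\delta\le1 .$$
Both $\rho$ and $\delta$ may depend on $n$. Define
$$\lambda=\delta\sqrt{n\rho},\qquad t_*=\Big\lceil\frac{\log n}{2\log\lambda}\Big\rceil,\qquad h_a=\sum_b\pi_bH_{ab}.$$
The number $h_a$ determines the expected degree in community $a$, up to the fluctuation in community sizes.

**Throughout, $\lambda\ge n^\varepsilon$ for a fixed $\varepsilon>0$, and $t_{\max}\ge2t_*+2$.** In particular $t_*\le\lceil1/(2\varepsilon)\rceil$. The model includes every fixed block matrix with distinct rows and entries in $(0,1)$. It also includes sparse graphs of degree $n^{2\varepsilon}$, and dense graphs whose block probabilities differ by only $n^{\varepsilon-1/2}$.

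A run *succeeds* if it stops within $2t_*+2$ iterations and returns the true partition.

### Exact Recovery

**Theorem 1.** *Suppose that $h_1,\dots,h_K$ are all equal or all distinct. Then Algorithm 1 succeeds with probability tending to one. If they are all equal, then for each fixed $t\le t_{\max}$ the adjusted Rand index satisfies, in probability,*
$$\operatorname{ARI}(\mathbf Y^t,\mathbf Y)\to\begin{cases}0&\text{if }\lambda^t/\sqrt n\to0,\\ 1&\text{if }\lambda^t/\sqrt n\to\infty .\end{cases}$$

If the run stops before time $t$, then $\mathbf Y^t$ means its output. The hypothesis always holds for $K=2$, and it holds for the planted partition model with $K$ equal communities. Equal degrees are the hard case, because the only initial signal is the sampling fluctuation of $\mathbf Y^0$. The theorem shows that the stated number of iterations is then correct up to a factor of two and an additive constant.

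### Arbitrary Degree Patterns

When only some degrees coincide, the embedding shows fewer than $K$ clusters, and k-means++ may spend its spare seeds in the wrong ones. A favorable allocation still has positive probability.

**Theorem 2.** *For every model above there is $c>0$ with the following property. For all large $n$, with probability at least $1-1/n$ over the graph, Algorithm 1 succeeds with conditional probability at least $c$.*

**Corollary 1.** *Run Algorithm 1 independently $R$ times. Keep the output that maximizes $\sum_{k,l}e_{kl}^2/(n_kn_l)$, where $e_{kl}$ is the sum of $\mathbf A$ over classes $k$ and $l$. Apply $t_*$ more iterations to it. The result is the true partition with probability at least $1-(1-c)^R-o(1)$.*

The proofs rest on the following picture. Communities with the same connection profile towards the current classes form one cloud in the embedding. Within a cloud, their laws are small translates of one another. The feedback from earlier iterations is large, but it is common to these communities up to the previous size of the signal. A generic partition of the cloud detects the translation, and the next embedding multiplies it by $\lambda$.

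## 4 Conclusion

Random labels are a provably sufficient start for the encoder embedding at every polynomial signal strength. Three limits remain. For mixed degree patterns, the proof gives constant success probability per run rather than probability tending to one. The analysis uses the randomness of k-means++, so it does not cover an exact k-means minimizer. Finally, polylogarithmic $\lambda$ and degree-corrected models are not treated.

# APPENDIX

## A Proofs

Write $d=n\rho$, $x_t=\lambda^t/\sqrt n$ and $\Pi=\operatorname{diag}(\pi)$, and let $H_a$ be row $a$ of $H$. Then
$$d\ge n^{2\varepsilon},\qquad \rho\delta\le x_1,\qquad \rho\delta^2=x_1^2 .$$
It suffices to prove the theorems along a further subsequence of any subsequence. We therefore assume that $\rho$, $\delta$ and each $x_t$ converge, the last possibly to infinity. Let $T$ be the last index for which $x_T$ is bounded. Then $1\le T\le t_*$.

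Fix a small $\eta>0$. The symbol $\tilde O(y)$ means $O(n^{C\eta}y)$, where $C$ depends only on $K$ and $\varepsilon$. We take $\eta$ so small that every $\tilde O(1)$ below is $o(\lambda)$. In particular $\tilde O(x_t)=o(x_{t+1})$. *Overwhelming probability* means $1-O(n^{-q})$ for every fixed $q$.

Let $e(S,S')=\mathbf 1_S^{\top}\mathbf A\mathbf 1_{S'}$ and $D_i(S)=e(\{i\},S)$. Let $\tilde{\mathbf A}(i,j)=\mathbf A(i,j)-\mathbf B(Y_i,Y_j)$. By [12] and Bernstein's inequality, with overwhelming probability,
$$\|\tilde{\mathbf A}\|\le C\sqrt d,\qquad \|\tilde{\mathbf A}\mathbf 1_{\{Y=a\}}\|_\infty\le n^\eta\sqrt d\ \text{ for all }a,\qquad \text{all degrees are at most }Cd. \tag{1}$$

**Rules, cells and pieces.** One iteration labels a vertex according to its vector of degrees into the $K$ current classes. Each label corresponds to an intersection of $K-1$ half-spaces in $\{0,\dots,n\}^K$. A *rule* is a sequence of $T$ such labeling maps. There are only $n^{O(1)}$ rules, and the first $T$ iterations of any run follow one of them. Hence a statement that holds with overwhelming probability for each fixed rule holds for all rules at once.

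Given $\mathbf Y^0$ and a rule, a *cell* of level $t$ is a nonempty class of the common refinement of $\mathbf Y^0,\dots,\mathbf Y^t$. A *piece* $(C,a)$ is a nonempty intersection of a cell $C$ with community $a$. For pieces $U,V$, write $B_{UV}$ for their edge probability. The number of pieces is bounded.

### A.1 Edge Counts Between Pieces

**Lemma 1.** *Fix $c>0$ and $\mathbf Y^0$. With overwhelming probability the following holds for all rules and all $t<T$. Let $U,V$ be level-$t$ pieces of size at least $cn$. Let $S'\subset V$ be a piece of level $t+1$, and let $S\subset U$ be a piece of level $t+1$ or a single vertex. Then*
$$\Big|e(S,S')-\frac{e(S,V)\,e(U,S')}{e(U,V)}\Big|\le n^\eta\sqrt{|S|d}.$$

*Proof.* We use the exchangeable-pair method [13]. Fix the rule, and let $X$ be the difference inside the absolute value.

A *switching* takes distinct vertices $i,i'\in U$ and $j,j'\in V$ such that $ij,i'j'$ are edges and $ij',i'j$ are not, and exchanges the two pairs. It preserves the probability of the graph and all degrees into level-$t$ pieces. Thus it preserves $U,V,S,S'$ and the fraction in $X$.

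Let $\Delta$ be the change in $X$. Switchings are reversible, so for any function $\varphi$, which may depend on preserved quantities,
$$2\,\mathbb E\Big[\varphi(X)\sum\Delta\Big]=-\mathbb E\sum\Delta\,\big(\varphi(X+\Delta)-\varphi(X)\big). \tag{2}$$
The sums run over all switchings of the current graph.

Suppose first that $U\ne V$. Let $y_1,\dots,y_4$ be the entries of $\mathbf A$ at $ij,i'j',ij',i'j$. Put $p=B_{UV}$ and $b_r=y_r-p$. Then $-\sum\Delta$ is twice the sum, over $i\in S$, $i'\in U\setminus S$, $j\in S'$, $j'\in V\setminus S'$, of
$$\begin{aligned}&y_1y_2(1-y_3)(1-y_4)-y_3y_4(1-y_1)(1-y_2)\\&\quad=(1-p)(y_1y_2-y_3y_4)-p(b_1b_2-b_3b_4)-b_1b_2(b_3+b_4)+b_3b_4(b_1+b_2).\end{aligned}$$
The first term sums to $(1-p)e(U,V)X$. Under (1), the second sums to $O(\rho\sqrt{|S|nd}\cdot n\sqrt d)$. Each cubic term is a sum over paths of length three in $\tilde{\mathbf A}$, so it is $O(nd^{3/2})$. Hence, under (1),
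$$-\sum\Delta=2(1-p)e(U,V)X+O\big(nd\sqrt{|S|d}\big),\qquad \sum\Delta^2=O(|S|nd^2),\qquad e(U,V)\asymp nd .$$

If $U=V$, the reversed pairs double the first sum. Tuples with a repeated vertex contribute $O(|S|d^2)$, which fits within the error.

Put $\hat X=X/\sqrt{|S|d}$. Apply (2) with $\varphi(X)=X^{2q-1}/(|S|d)^q$ on the preserved event $|U|,|V|\ge cn$, $e(U,V)>0$. The failure of (1) contributes negligibly, so
$$\mathbb E\hat X^{2q}\le C_q\big(1+\mathbb E|\hat X|^{2q-1}+\mathbb E\hat X^{2q-2}\big).$$
Every moment of $\hat X$ is therefore bounded. Markov's inequality and a union bound finish the proof. ∎

By (1), $e(U,S')/e(U,V)=|S'|/|V|+O(d^{-1/2})$. Start with Bernstein's inequality at level $0$ and apply Lemma 1 to single vertices. With overwhelming probability, whenever all level-$t$ pieces have size at least $cn$,
$$\big|D_i(V)-B_{UV}|V|\big|\le n^{2\eta}\sqrt d\qquad\text{for all level-}t\text{ pieces }U,V\text{ and all }i\in U. \tag{3}$$

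### A.2 Independent Rows

Fix a level $t$ and a piece $U$. For $i\in U$ let $X_i=(D_i(V))_V$, indexed by the level-$t$ pieces. Let $\mathcal R_U$ be the polyhedron of vectors to which the rule assigns the labels of $U$ at times $1,\dots,t$. It depends only on the cell containing $U$, and it constrains only the total degrees into cells of level $t-1$. At level $0$ it is the whole space.

Given weights $w_{UV}$, let $P_U$ be the law of a vector $X$ with independent coordinates $X(V)\sim\operatorname{Bin}(|V|,w_{UV})$, and let $E_U$ be its expectation. The weights *fit* $U$ if
$$w_{UV}=B_{UV}\big(1+O(d^{-1/2})\big),\qquad P_U(\mathcal R_U)=\Omega(1),\qquad E_U[X\mid\mathcal R_U]=\frac1{|U|}\sum_{i\in U}X_i+\tilde O\big(\sqrt{d/n}\big). \tag{4}$$

**Lemma 2.** *Fix $\mathbf Y^0$, $c>0$ and the constants in (4). With overwhelming probability, the following holds for every rule whose level-$t$ pieces have size at least $cn$, and for all weights that fit a piece $U$:*
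$$\frac1{|U|}\sum_{i\in U}f(X_i)\mathbf 1_E(X_i)=E_U[f\mathbf 1_E\mid\mathcal R_U]+\tilde O(n^{-1/2}).$$
*Here $E$ is any polyhedron with a bounded number of faces, and $f$ is any monomial of degree at most two in the variables $(X(V)-B_{UV}|V|)/\sqrt d$.*

*Proof.* We use the following consequence of [14, Corollary 1.5], [15, Theorem 1.1] and [16]. Let $|U|,|V|\in[cn,n]$, and let the edge density be of order $\rho$ and bounded away from one. Suppose that the prescribed degrees are within $O(n^{2\eta}\sqrt d)$ of their average on each side. Then the number of bipartite graphs with $m$ edges and degrees $(p_i),(q_j)$, and the number of graphs on $U$ with $m$ edges and degrees $(p_i)$, are respectively
$$e^{\pm\tilde O(1)}\,\frac{\prod_i\binom{|V|}{p_i}\prod_j\binom{|U|}{q_j}}{\binom{|U||V|}{m}},\qquad e^{\pm\tilde O(1)}\,\frac{\binom{\binom{|U|}2}{m}\prod_i\binom{|U|-1}{p_i}}{\binom{|U|(|U|-1)}{2m}} .$$
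For fixed $m$, replacing $\binom{|U|-1}{p_i}$ by $\binom{|U|}{p_i}$ changes the second expression by a constant times $e^{\pm\tilde O(1)}$. To see this, expand $\log(1-p_i/|U|)$ about the average degree.

Fix the rule. By induction on time, it produces a specified family of pieces exactly when $X_i\in\mathcal R_U$ for every $U$ and $i\in U$. Condition on this event, on (3), and on all the counts $e(U,V)$. The remaining graphs are equally likely.

By the enumeration formulas, the conditional law of $(X_i)_{i\in U}$ is within a factor $e^{\tilde O(1)}$ of the following law. Take independent vectors with mass proportional to $\prod_V\binom{|V|}{X(V)}$ on the part of $\mathcal R_U$ allowed by (3), and condition on their sum. An exponential tilt of the individual vectors does not change this conditional law. Let $\nu$ be the tilt whose mean equals the prescribed average, when it exists. It is determined by the conditioning.

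Suppose that some weights fit $U$. The restriction (3) has negligible probability of failing under $P_U$. By the central limit theorem, the standardized polyhedron $\mathcal R_U$ has Gaussian measure $\Omega(1)$. Being convex, it contains a ball of radius $\Omega(1)$ at bounded distance from the origin.

Thus $P_U(\cdot\mid\mathcal R_U)$ dominates a constant multiple of the uniform law on a lattice box of side $\Omega(\sqrt d)$. Its covariance is of order $dI$, and its standardized exponential moments are bounded. By (4) and the inverse function theorem, $\nu$ exists and differs from this law by a tilt of standardized size $\tilde O(n^{-1/2})$. The two laws therefore give $f\mathbf 1_E$ the same expectation up to $\tilde O(n^{-1/2})$.

The box also bounds the characteristic function: $|\hat\nu(\theta)|\le1-c'\min(1,d|\theta|^2)$ on $[-\pi,\pi]^N$, where $N$ is the number of pieces. Fourier inversion then shows that a sum of $|U|$ independent copies equals its mean with probability $\Omega((nd)^{-N/2})$.

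Consequently, conditional probabilities are at most $e^{\tilde O(1)}$ times those for independent samples from $\nu$. Hoeffding's inequality gives the claim for each $f$ and $E$. The polyhedra induce only $n^{O(1)}$ subsets of the lattice cube, so a union bound completes the proof. ∎

**Lemma 3.** *Let $X$ be a sum of order $n$ independent Bernoulli variables. Suppose their means are of order $\rho$, bounded away from one, and within $\omega$ of each other.*

1. *$X$ is within $O(\omega^2/\rho)$ in total variation of the binomial law with the same number of trials and the same mean.*
2. *Let $X'$ be a nonempty partial sum. Let $\mathcal A$ be an event of probability $\Omega(1)$, determined by $X$ and by variables independent of the trials. Then*
$$\frac{\mathbb E[X'\mid\mathcal A]}{\mathbb EX'}=\frac{\mathbb E[X\mid\mathcal A]}{\mathbb EX}+O(\omega/\sqrt d).$$
3. *Let $X$ be binomial, and change its mean by $xu\sqrt d$, where $x,u=O(1)$. The likelihood ratio $\Lambda$ has $(\Lambda-1)/x$ bounded in $L^2$. Suppose $x$, $u$ and $v=\operatorname{Var}X/d$ converge. Then $(\Lambda-1)/x$ converges in distribution, jointly with $(X-\mathbb EX)/\sqrt d$, to the corresponding quantity for $\mathcal N(xu,v)$ against $\mathcal N(0,v)$. When $x\to0$, this quantity is read as a derivative.*

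*Proof.* Part 1 is Ehm's bound [17], which is $\sum_j(p_j-\bar p)^2/((N+1)\bar p(1-\bar p))$ for $N$ trials with means $p_j$.

For part 2, if $\xi_j$ is trial $j$, then $\mathbb E[\xi_j\mathbf 1_{\mathcal A}]/p_j$ is the probability of $\mathcal A$ when that trial is forced to equal one. For two different trials, these probabilities differ by at most $\omega$ times the total variation distance between the sum of the other trials and its shift by one. That distance is $O(d^{-1/2})$ by unimodality. Averaging over trials gives the claim.

For part 3, expand $\Lambda=\prod_j\big(1+\frac{(p'-p)(\xi_j-p)}{p(1-p)}\big)$. The linear term is $xu(X-\mathbb EX)/(v\sqrt d)$, and the higher terms have $L^2$ norm $O(x^2)$. This settles the case $x\to0$. Otherwise, apply the central limit theorem to $\log\Lambda$. ∎

### A.3 Lloyd's Iteration Produces Generic Partitions

Let $F$ be a proper subspace of $\mathbb R^K$. Call a signed measure *$F$-smooth* if it equals $\kappa'*\mathcal N(0,\tau I_F)$ for some $\tau>0$ and some signed measure $\kappa'$ with $\int e^{\tau|z|^2}d|\kappa'|<\infty$.

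**Lemma 4.** *Let $2\le g\le\dim F+1$. Let $\mu$ be an absolutely continuous $F$-smooth probability measure, and let $\kappa\ne0$ be an $F$-smooth signed measure. Draw $g$ centers from any absolutely continuous joint law, and apply a fixed number of Lloyd updates for $\mu$. Almost surely:*

1. *every resulting Voronoi region has positive mass under every $F$-smooth probability measure;*
2. *some region has nonzero $\kappa$-mass.*

*Proof.* Describe a partition by affine functions $\ell_k(z)=\langle\alpha_k,z\rangle+\beta_k$, with region $k$ being the set where $\ell_k$ is largest. Modulo a common affine function and positive scaling, the nonzero tuples form a sphere $\mathbb S$.

Let $\mathcal P\subset\mathbb S$ be the set where the projections of $\alpha_2-\alpha_1,\dots,\alpha_g-\alpha_1$ on $F$ are linearly independent. This set is open and has full measure. It is connected, or has two components exchanged by relabeling. Property 1 holds on $\mathcal P$, because the Gaussian component along $F$ gives the differences $\ell_k-\ell_1$ a positive joint density.

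*Analyticity.* The mass and first moment of each region, under an $F$-smooth measure, are real analytic on $\mathcal P$. Indeed, given the sample $z'$ from the other convolution factor, they are Gaussian integrals over a fixed cone in the coordinates $\ell_k-\ell_1$. On a complex neighborhood of radius $r$, these integrals are bounded by $C(1+|z'|)e^{Cr^2|z'|^2}$, which is integrable for small $r$.

If property 2 failed on a set of positive measure, it would therefore fail on all of $\mathcal P$. Sending $\beta_3,\dots,\beta_g$ to $-\infty$ would show that $\kappa$ vanishes on all half-spaces with normals in a dense set. This forces $\kappa=0$.

Centers $c_k$ correspond to $\ell_k=\langle c_k,z\rangle-|c_k|^2/2$. This map into $\mathbb S$ is a submersion at affinely independent centers, so the initial partition has an absolutely continuous law. One Lloyd update is an analytic map $\mathcal L:\mathcal P\to\mathbb S$. It remains to find one point where its derivative is invertible. The derivative is then invertible almost everywhere, so $\mathcal L$ preserves absolute continuity.

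*The moment map.* Put the origin at the mean of $\mu$. Let $m_k$, $M_k$ and $c_k=M_k/m_k$ be the mass, first moment and centroid of region $k$. Then $(M,m)$ is the gradient of $\Phi(\ell)=\int\max_k\ell_k\,d\mu$.

The Hessian of $\Phi$ in a direction $\dot\ell$ is a sum, over $k<l$, of integrals of $(\dot\ell_k-\dot\ell_l)^2$ over the common face of regions $k$ and $l$. Computing on slices parallel to $F$ shows that each face carries a nonzero measure, absolutely continuous on its hyperplane. The Hessian thus vanishes only if each $\dot\ell_k-\dot\ell_l$ is a multiple of $\ell_k-\ell_l$. By linear independence the multiples agree. Hence $\ell\mapsto(c,m)$ is an immersion on $\mathcal P$.

*A partition with equidistant centroids.* Fix linear parts $\alpha$ allowed in $\mathcal P$. The map $\beta\mapsto m$, taken modulo constants, is a proper local diffeomorphism onto the open simplex, hence a homeomorphism.

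If $m_k\to0$, region $k$ leaves every bounded set, so $|c_k|\to\infty$. A region of mass at least $1/g$ has a bounded centroid. The sets $\{m:|c_k|=\min_l|c_l|\}$ therefore cover the open simplex, and the $k$th stays away from the face $m_k=0$. The Knaster–Kuratowski–Mazurkiewicz lemma gives a $\beta$ with $|c_1|=\dots=|c_g|$.

Such a $\beta$ exists for every $\alpha$. The resulting pairs $(c,m)$ thus form a set of Hausdorff dimension at least $(g-1)K-1$. On the other hand, consider pairs with equal $|c_k|$, with $\sum m_kc_k=0$, and with the $c_k$ spanning a space of dimension $r\le g-2$. They form a set of dimension at most
$$r(K-r)+1+g(r-1)+(g-1-r)\le(g-2)(K+1)\le(g-1)K-2 .$$
So some partition in $\mathcal P$ has centroids that are both equidistant from the origin and affinely independent.

*Invertibility at this partition.* Suppose that a tangent vector is killed by the derivative of $\mathcal L$. Then $\dot c_k=\gamma c_k+y$ for some $\gamma$ and $y$, and $\langle c_k,\dot c_k\rangle-\gamma|c_k|^2/2$ does not depend on $k$. Since the $|c_k|$ are equal, $\langle c_k,y\rangle$ is constant. The constant is zero because $\sum m_kc_k=0$.

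Differentiating $\sum m_kc_k=0$ gives $\sum\dot m_kc_k+y=0$. Hence $y=0$, and then $\dot m=0$ by affine independence. Thus $\dot M=\gamma M$.

Homogeneity of $\Phi$ gives $\sum_k(\langle\alpha_k,\dot M_k\rangle+\beta_k\dot m_k)=0$. Also
$$\sum_k\langle\alpha_k,M_k\rangle=\int\Big(\max_k\ell_k-\sum_km_k\ell_k\Big)d\mu>0 .$$
Therefore $\gamma=0$. Since the moment map is an immersion, the tangent vector is zero. ∎

### A.4 One Iteration

Define partitions of the set of communities by color refinement. Let $\mathcal G_0$ have a single *group*. Put $a,b$ in the same group of $\mathcal G_{t+1}$ if
$$\sum_{c\in G}\pi_c(H_{ac}-H_{bc})=0\qquad\text{for every }G\in\mathcal G_t .$$
By induction, $\mathcal G_{t+1}$ refines $\mathcal G_t$.

Let $J(a,S)$ be the number of vertices of community $a$ in $S$, divided by $n$. Let $J_t$ be the $K\times K$ table of these numbers for the classes of $\mathbf Y^t$. Define
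$$\mathcal V_t=\{(H\Pi)^{T-t}(H_a-H_b)^{\top}:a\ne b\}.$$
These vectors are nonzero. Indeed, if $v=Hy\ne0$, then $y^{\top}H\Pi v=v^{\top}\Pi v>0$.

A sequence of graphs and histories is *good at level $t$* if the following hold at $t$ and at all earlier levels.

- **(G1)** Each label of $\mathbf Y^t$ is used in exactly one group of $\mathcal G_t$, which *owns* it. For every community $a$, each sequence of labels owned by the successive groups of $a$ occurs in a piece of $a$ of size $\Omega(n)$.
- **(G2)** If $a,b$ are in the same group of $\mathcal G_t$, then $J(a,C)/\pi_a-J(b,C)/\pi_b=O(x_t)$ for every cell $C$.
- **(G3)** $|v^{\top}J_t|=\Omega(x_t)$ for every $v\in\mathcal V_t$.
- **(G4)** There are weights fitting every piece such that $w_{UV}/B_{UV}=\theta_{CC'}+\tilde O(x_t/\sqrt d)$ for pieces $U\subset C$, $V\subset C'$. The number $\theta_{CC'}$ depends only on the two cells.

Call the next seeding *fair* if every group of $\mathcal G_{t+1}$ receives a seed, and every group with more than one community receives at least two.

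**Proposition 1.** *Let $t<T$. Consider a sequence that is good at level $t$ and satisfies (1), (3) and the conclusions of Lemmas 1 and 2. The next seeding is fair with probability $\Omega(1)$, and with probability $1-o(1)$ if $\mathcal G_{t+1}$ has one group or $K$ groups. For each $\gamma>0$, conditionally on a fair seeding, the history is good at level $t+1$ with probability at least $1-\gamma$ for large $n$. The new constants depend only on $\gamma$ and the old constants.*

*Proof.* We pass freely to subsequences along which bounded quantities converge. The uniformity of the constants then follows by the usual argument by contradiction.

**Step 1: the clouds.** Let $m_k$ be the fraction of vertices in class $k$ of $\mathbf Y^t$. Rescale the embedding by $n/\sqrt d$. It becomes $\bar z_{Y_i}+\xi_i$, where $\xi=(n/\sqrt d)\tilde{\mathbf A}\mathbf W$ and
$$\bar z_a(k)-\bar z_b(k)=\lambda\,\big((H_a-H_b)J_t\big)(k)/m_k. \tag{5}$$
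By (G1) and (G2), this difference has norm of order $\lambda$ for different groups of $\mathcal G_{t+1}$. Within a group it is $O(x_{t+1})=O(1)$. By (3), $|\xi_i|=\tilde O(1)$. Each group therefore forms a cloud of radius $o(\lambda)$, and different clouds are at distance of order $\lambda$.

Fix $G\in\mathcal G_{t+1}$ and a representative $a_0\in G$. For $a\in G$, let $\hat\mu_a$ be the empirical law of the rescaled embedding in community $a$, centered at $\bar z_{a_0}$.

**Step 2: comparing communities in a cloud.** Let $C$ be a level-$t$ cell meeting $G$. By (G1), it meets every community of $G$. Under $P_{(C,a)}$ the cell totals $X(C')$ are independent. By (G4), their means differ from those under $P_{(C,a_0)}$ by
$$\sqrt d\,\big(x_{t+1}u_a(C')+\tilde O(x_t)\big),\qquad u_a(C')=\frac1{x_t}\sum_b(H_{ab}-H_{a_0b})J(b,C'). \tag{6}$$
By (G1), (G2) and the definition of $\mathcal G_{t+1}$, we have $u_a=O(1)$. If $t\ge1$, the sum of $u_a$ over the children of any level-$(t-1)$ cell is $O(x_{t-1}/x_t)=o(1)$.

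The trials making up one cell total have means within $O(\rho\delta+\rho/\sqrt d)$ of each other. By Lemma 3(1), replacing the totals by binomials costs $O(x_1^2+1/n)$ in total variation. If $x_1\to0$, this is $o(x_{t+1})$. Lemma 3(3) then gives
$$\text{the cell totals under }P_{(C,a)}\text{ and }P_{(C,a_0)}\text{ are within }O(x_{t+1})\text{ in total variation.} \tag{7}$$
It also shows that, after division by $x_{t+1}$, differences of probabilities of polyhedra converge to those for a nondegenerate Gaussian vector shifted by $x_{t+1}u_a$.

We next describe the effect of conditioning on $\mathcal R_{(C,a)}$ in this Gaussian limit. The region constrains only the sums over parent cells. The Gaussian vector is a linear function of these sums plus an independent Gaussian, which is nondegenerate on the space of vectors with zero parent sums. The limit of $u_a$ lies in that space. So the shift simply translates the conditioned law, by a vector that does not depend on $C$. At $t=0$ there is no conditioning, and the same conclusion holds.

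The embedding is obtained by summing cell totals over each class and dividing by $m_k$, with a bounded offset depending on $C$. Define
$$F=\Big\{z\in\mathbb R^K:\sum_{k\text{ owned by }G'}m_kz_k=0\ \text{ for all }G'\in\mathcal G_t\Big\},\qquad\dim F=K-|\mathcal G_t|,$$
using the limiting $m_k$. By (G1), any two labels with the same owner occur among the children of one parent cell. The independent Gaussian component therefore covers $F$.

Now apply Lemma 2, whose error is $o(x_{t+1})$. In each piece, the empirical law of the embedding converges, with its second moments, to an absolutely continuous $F$-smooth law. By (G2), the cell proportions in $a$ and $a_0$ differ by $O(x_t)=o(x_{t+1})$. Summing over cells, for convergent polyhedra $E_n\to E$,
$$\hat\mu_a(E_n)-\hat\mu_{a_0}(E_n)=x_{t+1}\big(\kappa_a(E)+o(1)\big). \tag{8}$$
Here $\kappa_a$ is a difference quotient of translates, or a directional derivative if $x_{t+1}\to0$. It is an $F$-smooth signed measure, and
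$$\int z_k\,d\kappa_a=\lim\frac{\big((H_a-H_{a_0})J_t\big)(k)}{x_t\,m_k}. \tag{9}$$

If $x_1\not\to0$, then $T=1$ and $t=0$, and (7) is trivial. Lemma 2 and the central limit theorem show that each $\hat\mu_a$ converges to a nondegenerate Gaussian with mean $\lim(\bar z_a-\bar z_{a_0})$. So (8) and (9) hold in this case too.

**Step 3: the k-means call.** While some cloud has no seed, such clouds have sampling weight $\Omega(n\lambda^2)$ and the others have weight $\tilde O(n)$. Thus, with probability $1-o(1)$, the first $|\mathcal G_{t+1}|$ seeds fall in distinct clouds. Each is asymptotically uniform in its cloud.

The remaining seeds are drawn with weights that converge, by the convergence of second moments. Every cloud has positive limiting weight. There are at least as many remaining seeds as groups with more than one community. This proves the claims about fairness.

Given the allocation, the limiting law of the seeds is absolutely continuous. Lloyd updates act separately in each cloud. A cloud receives $g\le K-|\mathcal G_{t+1}|+1\le\dim F+1$ seeds, so Lemma 4 applies to its limiting law whenever $g\ge2$.

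The limiting regions have positive mass and null boundaries. Hence each empirical Lloyd update converges to the limiting one. This holds simultaneously for all $L+1$ possible stopping points of the k-means call.

**Step 4: (G1)–(G3).** The limiting law in every piece is $F$-smooth. Lemma 4(1) therefore gives (G1). Lemma 2, (7) and the old (G2) give the new (G2).

For (G3), take $v\in\mathcal V_{t+1}$. If $\sum_{a\in G}\pi_av_a\ne0$ for some $G\in\mathcal G_{t+1}$, then summing over the labels owned by $G$ gives $|v^{\top}J_{t+1}|=\Omega(1)$.

Otherwise, set $\kappa_G=\sum_{a\in G}\pi_av_a\kappa_a$. For a new label $l$ owned by $G$, with limiting region $E_l$, equation (8) gives
$$(v^{\top}J_{t+1})(l)=x_{t+1}\big(\kappa_G(E_l)+o(1)\big).$$
By (9), in which the representative's terms cancel,
$$\sum_G\int z_k\,d\kappa_G=\lim\frac{\big((H\Pi v)^{\top}J_t\big)(k)}{x_t\,m_k}.$$
Since $H\Pi v\in\mathcal V_t$, the old (G3) makes this nonzero for some $k$. Hence some $\kappa_G$ is nonzero. That group has more than one community, so a fair seeding gives it at least two centers. By Lemma 4(2), almost surely $\kappa_G(E_l)\ne0$ for some $l$.

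The limiting quantities needed in (G1) and (G3) are thus almost surely positive. With probability at least $1-\gamma$ they exceed a fixed constant.

**Step 5: (G4).** Let $U_l\subset U$ and $V_k\subset V$ be new pieces. Define
$$w_{U_lV_k}=w_{UV}\,\psi,\qquad\psi=\frac{e(U,V_k)/|V_k|}{e(U,V)/|V|}.$$
By (1), $\psi=1+O(d^{-1/2})$. Also $\sum_k|V_k|w_{U_lV_k}=|V|w_{UV}$. By Lemma 3(1), the totals $X(V)$ under $P_{U_l}$ are within $O(1/n)$ of $P_U$ in total variation.

The region $\mathcal R_{U_l}$ depends only on these totals. Lemma 2 for $U$ therefore gives $P_{U_l}(\mathcal R_{U_l})=\Omega(1)$, and
$$E_{U_l}[X(V)\mid\mathcal R_{U_l}]=\frac{e(U_l,V)}{|U_l|}+\tilde O\big(\sqrt{d/n}\big).$$
Apply Lemma 3(2) with $\omega=O(\rho/\sqrt d)$, and then Lemma 1:
$$E_{U_l}[X(V_k)\mid\mathcal R_{U_l}]=\frac{e(U,V_k)}{e(U,V)}\,\frac{e(U_l,V)}{|U_l|}+\tilde O\big(\sqrt{d/n}\big)=\frac{e(U_l,V_k)}{|U_l|}+\tilde O\big(\sqrt{d/n}\big).$$
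So the new weights fit.

It remains to show that $\psi$ depends only on the cells, up to $\tilde O(x_{t+1}/\sqrt d)$. Write $U=(C,a)$ and $V=(C',b)$. Apply Lemma 2 to $V$. Then apply Lemma 3(2) within the total $X(C)$, with $\omega=O(\rho\delta+\rho/\sqrt d)=O(x_1)$. This gives
$$\psi=\frac{E_V[X(C)\mid\mathcal R_{V_k}]}{E_V[X(C)\mid\mathcal R_V]}+\tilde O(x_1/\sqrt d).$$
The fraction does not involve $a$. Any two communities $b$ in the same new cell lie in one group of $\mathcal G_{t+1}$. Moreover, $X(C)$ is within $\tilde O(\sqrt d)$ of its mean, which is of order $d$, with overwhelming probability. By (7), changing $b$ changes the fraction by $\tilde O(x_{t+1}/\sqrt d)$. This proves (G4). ∎

### A.5 Separated Communities

**Lemma 5.** *Assume (1). Take any labeling, possibly dependent on the graph, whose classes have size $\Omega(n)$. Suppose that the minimum distance $\Delta$ between the points $\bar z_a$ in (5) tends to infinity. With probability $1-o(1)$, the next labeling has $o(n)$ errors up to relabeling. If the current labeling has $m=o(n)$ errors, then with probability $1-o(1)$ the next has at most $Cm/\lambda^2$.*

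*Proof.* By (1), $\sum_i|\xi_i|^2=O(n)$. So the first seed is within $O_P(1)$ of some $\bar z_a$.

Suppose that fewer than $K$ seeds have been drawn and that they lie within $O_P(1)$ of distinct points $\bar z_a$. Let $\Delta'$ be the largest distance from a point $\bar z_a$ to the seeds; it is at least $\Delta/2$ with probability $1-o(1)$. The total sampling weight is $\Omega(n\Delta'^2)$. Communities that already have a seed carry weight $O_P(n)$. Vertices with $|\xi_i|>y$ carry weight $O(n\Delta'^2/y^2+n)$. Hence the next seed lies within $O_P(1)$ of a new point $\bar z_a$.

Now suppose the $K$ centers are within $o(\Delta)$ of the $K$ points $\bar z_a$. A vertex assigned to $b\ne Y_i$ has $|\xi_i|\ge|\bar z_{Y_i}-\bar z_b|/3$. So there are $O(n/\Delta^2)$ errors, and every vertex assigned to $b$ is within $4|\xi_i|$ of $\bar z_b$. The updated centers are therefore within $O(1)$ of the points $\bar z_a$. This proves the first claim.

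If there are $m=o(n)$ errors, then $\Delta\asymp\lambda$, because the rows of $H$ are distinct. Split each class indicator into the true community indicator and a remainder. By (1), the first part contributes $\tilde O(1)=o(\lambda)$ to every $\xi_i$. The remainder contributes a total squared norm $O(m)$. A new error requires $|\xi_i|=\Omega(\lambda)$, so there are $O(m/\lambda^2)$ of them. ∎

### A.6 Proof of Theorems 1 and 2

Fix $\gamma\in(0,1)$. At level $0$, the central limit theorem gives (G1)–(G3) with probability at least $1-\gamma$, for suitable constants. For (G3), note that $(v^{\top}J_0)(1)-(v^{\top}J_0)(2)$ is a sum of independent centered terms with total variance of order $1/n$. Bernstein's inequality gives (G4) with $w_{UV}=B_{UV}$, with overwhelming probability.

Apply Proposition 1 for $t=0,\dots,T-1$. Only finitely many constants occur, so (1), (3) and Lemmas 1 and 2 hold for all of them with overwhelming probability. If some $\mathcal G_t$ has $K$ groups, then $\mathbf Y^t$ is already exact by (G1). By Lemma 5 the next iteration reproduces it, and the run succeeds.

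Otherwise, suppose that the history is good at level $T$. By (G3) and (5), $\Delta=\Omega(x_{T+1})\to\infty$. Lemma 5 shows that $\mathbf Y^{T+1}$ has $o(n)$ errors. After $t_*$ more iterations the number of errors is $o(n\lambda^{-2t_*})=o(1)$, hence zero. One further iteration triggers the stopping rule. The total is at most $T+t_*+2\le2t_*+2$.

The run does not stop prematurely. If $\mathcal G_t$ has fewer than $K$ groups, some community is split between two classes of $\mathbf Y^t$, in parts of size $\Omega(n)$. Some class of $\mathbf Y^{t+1}$ meets both parts: by (G1) if $t<T$, and by near-exactness if $t=T$. After time $T$ the number of errors decreases strictly until it is zero.

Under the hypothesis of Theorem 1, either every $\mathcal G_t$ has one group or $\mathcal G_1$ has $K$ groups. Every seeding is then fair with probability $1-o(1)$. The success probability is at least $1-(T+1)\gamma-o(1)$, and $\gamma$ is arbitrary.

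Suppose the $h_a$ are equal. If $x_t\to0$, then (G2) shows that $J_t$ is asymptotically the product of its marginals, so the adjusted Rand index tends to zero. If $x_t\to\infty$, then $t\ge T+1$ and the index tends to one. This proves Theorem 1.

For Theorem 2, take $\gamma=1/2$. By Markov's inequality, outside a set of graphs of probability $1/n$, the exceptional events above have conditional probability $o(1)$. All remaining probability bounds concern only the algorithm's own randomness. Each of the at most $T$ steps is fair and good with probability $\Omega(1)$, so the run succeeds with conditional probability $\Omega(1)$. ∎

### A.7 Proof of Corollary 1

By Theorem 2, some run is exact with probability at least $1-(1-c)^R-o(1)$. Assume this and (1).

Let $P$ be the orthogonal projection onto the class indicators of the selected output, and let $H_{\mathbf Y}(i,j)=H_{Y_iY_j}$. The selection criterion equals $\|P\mathbf AP\|_F^2$. Since $P\mathbf 1=\mathbf 1$, it differs from $\|P(\rho\delta H_{\mathbf Y}+\tilde{\mathbf A})P\|_F^2$ by a term that does not depend on the labeling.

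By (1), $\|P\tilde{\mathbf A}P\|_F=O(\sqrt d)$. Comparing with the exact run gives $\|PH_{\mathbf Y}P\|_F\ge\|H_{\mathbf Y}\|_F-O(n/\lambda)$. Hence
$$\|H_{\mathbf Y}-PH_{\mathbf Y}\|_F^2\le\|H_{\mathbf Y}\|_F^2-\|PH_{\mathbf Y}P\|_F^2=o(n^2).$$
The rows of $H_{\mathbf Y}$ take $K$ values at mutual distance $\Omega(\sqrt n)$, each on $\Omega(n)$ vertices. The rows of $PH_{\mathbf Y}$ are constant on each of at most $K$ classes. So the selected labeling has $o(n)$ errors, and by Lemma 5 it becomes exact within $t_*$ iterations. ∎
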